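# An Extremality Test for Piecewise Linear Group Inequalities over Real Quadratic Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a finite algorithm that decides whether a piecewise linear minimal function with data in a real quadratic field is extreme for the one-row infinite group problem. The function may be discontinuous. Earlier tests are known to terminate only for rational breakpoints. More generally, the algorithm works in exact arithmetic when the breakpoints lie in $\mathbb{Q}+\mathbb{Q}\alpha$, provided that the function is continuous on one side of the origin or that $\alpha$ has bounded partial quotients. Under these assumptions, every non-extreme function has a perturbation that is either piecewise linear or supported on two cosets of a dense subgroup. For continuous functions over a fixed quadratic field, the algorithm is pseudo-polynomial. For continuous functions with a fixed additivity pattern and two coprime integer parameters, the same method determines the dimension of the induced face of the finite group polyhedron up to an additive constant.

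## 1 Introduction

Many general-purpose cutting planes for integer programs are obtained by applying a function to the coefficients of one tableau row. The group relaxations of Gomory [7] and Gomory and Johnson [8] describe which functions can be used. They also single out the strongest ones, namely the facets of the finite group problem and the extreme functions of the infinite group problem. The functions used in practice are piecewise linear and come in families with real parameters. A basic task is therefore to decide whether a given member of such a family is extreme.

Miller, Li and Richard [14] derived eighteen families from the approximate lifting scheme of [16]. They bounded the dimensions of the corresponding faces of the finite group polyhedron, used the results to find conditions for extremality, and proved these conditions case by case. They observed that no systematic way of finding such conditions was known, and they proposed to automate their case analysis.

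For rational breakpoints, extremality can be tested. Dey et al. [4] related it to a sequence of finite group problems. Basu, Hildebrand and Köppe [1] then gave an algorithm for possibly discontinuous functions, whose running time is polynomial in the common denominator of the breakpoints.

Irrational breakpoints lie in no finite group, and they bring two new phenomena. A function can be extreme because a finite set of translations has dense orbits [1]. A function can also fail to be extreme although it has no piecewise continuous perturbation, as shown by Köppe and Zhou [13]. Both phenomena occur with data in $\mathbb{Q}(\sqrt2)$. The grid-free procedure of Hong, Köppe and Zhou [11] accepts irrational data, but its proof of termination requires rationality. The automated analysis of parametric families in [12] leaves aside functions with irrational breakpoints and uncovered intervals. The most general structure theorem is due to Hildebrand, Köppe and Zhou [10]. It assumes one-sided continuity at the origin and a finite presentation hypothesis, which is established there for rational breakpoints.

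In this paper, we treat breakpoints that span a space of dimension two over $\mathbb{Q}$. We rewrite the additivity relations as commutation relations between intervals of two lengths, and we run Euclid's algorithm on these relations. Their number never increases. When it stops decreasing, they describe a square-tiled surface.

This procedure is a relative of Rauzy induction [15] and of the Rips machine [6]. That rank two is special is known in dynamics. Boshernitzan [2] proved that minimal interval exchanges of rank two are uniquely ergodic and gave a test for their minimality. Boshernitzan and Kornfeld [3] obtained a finiteness theorem for interval translation maps of rank two. Those results concern a single map. Here we must handle overlapping relations, relations that hold only in a limit, and perturbations that need not be measurable.

In Section 2, we derive the conditions that a perturbation must satisfy. In Section 3, we present the reduction and prove a rigidity result for the surfaces it produces. In Section 4, we apply these results to the infinite and finite group problems. We conclude in Section 5.

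The paper makes three contributions. First, we show that extremality is decidable for all piecewise linear minimal functions with data in a real quadratic field. In exact arithmetic, it is also decidable for all continuous ones with breakpoints of rank two. To our knowledge, these are the first tests guaranteed to terminate on such classes. Second, we show that over quadratic fields, piecewise linear perturbations and perturbations of the kind found in [13] account for all failures of extremality. Third, for two-parameter patterns of continuous functions, we compute face dimensions up to a constant at coprime parameters and relate them to the infinite group problem.

## 2 Perturbations of piecewise linear functions

### 2.1 Group problems and valid inequalities

Let $I=\mathbb{R}/\mathbb{Z}$ and $0<r_0<1$. We identify functions on $I$ with periodic functions on $\mathbb{R}$, and write
$$\Delta f(u,v)=f(u)+f(v)-f(u+v).$$
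A function $f:I\to\mathbb{R}_+$ is a *minimal* valid function for the infinite group problem $PI(I,r_0)$ if and only if $f(0)=0$, $\Delta f\ge0$, and $f(u)+f(r_0-u)=1$ for all $u$; see [8]. A minimal function is *extreme* if and only if it is not the midpoint of two distinct minimal functions; see [1, Lemma 1.6].

We call the map $u\mapsto r_0-u$ the *mirror*. A function $g$ is *odd* if $g(r_0-u)=-g(u)$ for all $u$.

**Definition 1** *A function $f$ is piecewise linear with breakpoint set $B$ if $B\subset I$ is finite, contains $0$ and $r_0$, and $f$ is affine on each component of $I\setminus B$. These open intervals are the pieces of $f$. The breakpoints have rank two if they lie, together with $1$, in a group $\Lambda=\mathbb{Z}\lambda+\mathbb{Z}\mu$, where $\lambda,\mu>0$ and $\alpha=\lambda/\mu$ is irrational.* □

Until Section 4.2, $f$ is a piecewise linear minimal function with breakpoints of rank two. We enlarge $B$ inside $\Lambda$ so that it is invariant under the mirror.

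The input consists of $\lambda$ and $\mu$, the integer coordinates of $1$ and of the breakpoints, and the values and one-sided limits of $f$ at the breakpoints. Our algorithms use exact arithmetic operations and comparisons. They can therefore be run on a Turing machine when the input is algebraic.

The main theorem requires one of the following assumptions.

- **(H1)** $f$ is continuous at $0$ from at least one side.
- **(H2)** The continued fraction of $\alpha$ has bounded partial quotients.

Let $\mathcal G$ be the space of bounded functions $g:I\to\mathbb{R}$ such that $g(r_0)=0$ and
$$|\Delta g|\le C\,\Delta f\quad\text{for some } C>0. \tag{1}$$
We call its elements *perturbations*. The next lemma collects standard facts; see [1, 4].

**Lemma 2** *The function $f$ is extreme if and only if $\mathcal G=\{0\}$. Every $g\in\mathcal G$ is odd. Under (H1), $g$ is Lipschitz on each piece. If $f$ is continuous, $g$ is Lipschitz on $I$.*

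**Proof** If $f\pm g$ are minimal, then $g\in\mathcal G$. Conversely, let $g\in\mathcal G$. Applying (1) at $(0,0)$ and at $(u,r_0-u)$ shows that $g(0)=0$ and that $g$ is odd. The functions $h=f\pm g/C$ are bounded and subadditive. They are nonnegative because $h(u)\ge h(ku)/k$ for all $k\ge1$. Hence they are minimal, and $|g|\le Cf$.

It follows that
$$|g(u+t)-g(u)|\le C\big(\Delta f(u,t)+f(t)\big).$$
Under (H1), the right side is $O(|t|)$ for small $t$ of the appropriate sign when $u$ and $u+t$ lie in one piece. If $f$ is continuous, this holds for all $u$. □

### 2.2 Conditions imposed by additivity

Following [1], we use the lines $u\in B$, $v\in B$ and $u+v\in B$ to partition the plane into *cells*. These are vertices, open segments and open polygons, and there are finitely many modulo $\mathbb{Z}^2$.

On a cell $F$, the function $\Delta f$ is affine. Let $Z_F$ be the zero set of its affine extension to $\overline F$. This set is a possibly empty face of $\overline F$. There are constants $c_1,c_2>0$ such that
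$$c_1\operatorname{dist}(z,Z_F)\le\Delta f(z)\le c_2\operatorname{dist}(z,Z_F)\qquad(z\in F), \tag{2}$$
where the distance to the empty set is taken to be $1$.

Let $V\subset I$ be the set of values of $u$, $v$ and $u+v$ at the vertices. It is finite, contains $B$, and lies in $\Lambda$. The components of $I\setminus V$ are the *elementary intervals*.

A *germ* is a point of $I$ together with a side, left or right. It *lies in* a set if the set contains all sufficiently close points on that side.

**Definition 3** *Let $F$ be a cell.*

1. *If $F$ is a polygon and $Z_F=\overline F$, the three open intervals swept by $u$, $v$ and $u+v$ on $F$ are covered.*
2. *If $Z_F$ is a horizontal segment $\overline D\times\{c\}$, with $D$ an open interval, then $(D,c)$ is a move.*
3. *If $F=D\times\{c\}$ is a horizontal segment and $Z_F$ is its endpoint $(u_0,c)$, the germ at $u_0$ that lies in $D$ is linked to its translate by $c$.*
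4. *If $F$ is a polygon, $z\in Z_F$, and $p$ is one of the maps $u$, $v$, $u+v$, then every germ at $p(z)$ that lies in $p(F)$ is anchored.* □

Horizontal segments suffice because of a symmetry. With $w=r_0-u-v$, we have
$$\Delta f=f(u)+f(v)+f(w)-1,\qquad \Delta g=g(u)+g(v)+g(w)\quad\text{for odd } g. \tag{3}$$
Thus permutations of $(u,v,w)$ preserve the collection of cells and their sets $Z_F$, as well as $\Delta f$ and $\Delta g$. In particular, the mirror preserves $V$ and the collections of covered intervals, links and anchored germs. If $(D,c)$ is a move, then so is $(r_0-c-D,c)$.

We say that $g$ is *regular* at a germ $(u_0,\pm)$ if, for some constant $\gamma$,
$$g(u_0\pm t)=\gamma+O\big(t\log(1/t)\big)\qquad\text{as } t\downarrow0.$$
The first two parts of the next lemma are of a familiar kind; see [1, 10, 13].

**Lemma 4** *Let $g\in\mathcal G$.*

1. *The function $g$ is affine, with one slope, on the three covered intervals of a polygon.*
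2. *For each move $(D,c)$, the difference $g(u+c)-g(u)$ is constant on $D$.*
3. *If $g$ is regular at one of two linked germs, it is regular at the other.*
4. *The function $g$ is regular at every anchored germ.*

**Proof**

1. The Interval Lemma [1, Lemma 1.7] states that a bounded function with $\Delta g=0$ on a nondegenerate rectangle $J\times J'$ is affine with one slope on $J$, $J'$ and $J+J'$. We apply it to small rectangles in the connected open set $F$.

2. This is immediate if $F$ is a segment. Let $F$ be a polygon, say above $Z_F$. Fix a nondegenerate compact interval $D_0\subset D$. By (1) and (2), both $\Delta g(u+t,c+t)$ and $\Delta g(u,c+2t)$ are $O(t)$, uniformly for $u\in D_0$ and small $t>0$. Subtracting them gives
$$g(u+t)-g(u)=\eta(t)+O(t),\qquad \eta(t)=g(c+2t)-g(c+t).$$
We sum this relation over $\lfloor|D_0|/t\rfloor$ consecutive steps. Since $g$ is bounded, we obtain $\eta(t)=O(t)$. Hence $g$ is continuous on $D$. Now $\Delta g(u-t,c+t)\to0$ yields $g(u+c)-g(u)=\lim_{t\downarrow0}g(c+t)$ for all $u\in D$.

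3. By (1) and (2), $g(u+c)=g(u)+g(c)+O(|u-u_0|)$ on $D$.

4. Near $z=(u_0,v_0)$, the polygon $\overline F$ is a union of some of the six sectors cut out by the three line directions. Each anchored germ at a projection of $z$ comes from one of these sectors. In each sector, two of $u,v,w$ move in the same direction. By (3), we may assume that these are $u$ and $v$. We treat the case where both increase, the other being the same. Then
$$\Delta g(u_0+s,v_0+t)=O(s+t)\qquad\text{for small } s,t>0.$$

   Put $A(s)=g(u_0+s)$. The subtraction used in part 2 gives
$$A(s+t)-A(s)=\eta(t)+O(s+t) \tag{4}$$
for a function $\eta$ that does not depend on $s$. Let $\delta(t)=A(2t)-A(t)$. Taking $s=t,2t,3t$ in (4) gives $\delta(2t)=2\delta(t)+O(t)$. Thus $\delta(t)/t$ changes by $O(1)$ when $t$ is doubled. As $g$ is bounded, $\delta(t)=O(t\log(1/t))$.

   It follows that $A_\infty(s)=\lim_k A(2^{-k}s)$ exists for all $s>0$, and that $A(s)=A_\infty(s)+O(s\log(1/s))$. By (4), $A_\infty$ has equal increments along every arithmetic progression in $(0,\infty)$. It is bounded, so it is constant.

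   This proves regularity to the right of $u_0$, and the same argument applies to $v_0$. Regularity to the right of $u_0+v_0$ follows from $\Delta g(u_0+t/2,v_0+t/2)=O(t)$. Oddness gives regularity at the mirror images of these germs. □

## 3 Square systems

In this section, we study the moves alone. We convert them into a combinatorial system, reduce this system to a normal form, and analyze the solutions of the normal form.

### 3.1 From moves to squares

For a function $\varphi$, let $\varphi[s,t]$ denote its restriction to $(s,t)$, shifted to $(0,t-s)$.

**Definition 5** *A square system with lengths $a>b>0$ consists of a finite set of edges, each edge $e$ having a length $|e|>0$, and a finite list of squares. A square is a formal relation*
$$xy=y'x',$$
*where $x,x'$ are edges of length $a$ and $y,y'$ are edges of length $b$, not necessarily distinct. An edge that occurs in no square is free.*

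*A solution assigns to each edge $e$ a function $\varphi_e$ on $(0,|e|)$ such that, for each square,*
$$\varphi_x[0,b]\approx\varphi_{y'},\qquad \varphi_x[b,a]\approx\varphi_{x'}[0,a-b],\qquad \varphi_{x'}[a-b,a]\approx\varphi_y. \tag{5}$$
*The solution is weak if $\approx$ means that the difference is constant. It is strict if $\approx$ means equality outside a finite set.* □

For strict solutions, (5) says that the concatenations along the two sides of the square agree.

A *tiling* is a finite set $T$ with $V\subseteq T\subset I$, together with a labeling of each component of $I\setminus T$ by an edge of the same length. These components are the *tiles*. A square system with a tiling *represents the moves* if it has the following two properties.

- **(R1)** Suppose that $g(u+c)-g(u)$ is constant on $D$ for every move $(D,c)$. Then there is a weak solution such that $g$ differs from $\varphi_e$ by a constant on each tile labeled $e$. Moreover, each $\varphi_e$ is a shifted restriction of $g$ to a subinterval of a piece.
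- **(R2)** Placing $\varphi_e$ on each tile labeled $e$ is a bijection from the strict solutions onto the functions $h$ that satisfy $h(u+c)=h(u)$ on $D$ for every move. Here all equalities of functions are understood outside finite sets.

**Lemma 6** *One can compute a square system and a tiling that represent the moves, such that $a,b$ is a basis of $\Lambda$ and $T\subset\Lambda$.*

**Proof** We start from the basis $\lambda,\mu$ and repeatedly subtract the smaller element $b$ from the larger element $a$. A positive number $pa+qb$ then becomes $p(a-b)+(p+q)b$. Nonnegative coordinates stay nonnegative. If $pq<0$, then either the new coordinates are nonnegative or $|p|+|q|$ decreases. After finitely many steps, the lengths of all elementary intervals therefore have nonnegative coordinates. We cut these intervals into tiles of lengths $a$ and $b$, and give each tile its own edge.

Consider a move $(D,c)$. The endpoints of $D$ and $D+c$ lie in $V$, so these intervals are spelled by two words in the edges. Since $a/b$ is irrational, both words have the same number of letters of each length. We rearrange the sequence of lengths of the first word into that of the second by transposing adjacent letters of different lengths. Each transposition replaces two letters by two new edges, and we record it as a square. Finally, we identify the resulting word letter by letter with the second word.

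Each new edge corresponds to a subinterval of $D$, which lies in a piece. Restricting $g$ to the tiles and to these subintervals gives (R1). In the same way, a function $h$ as in (R2) gives a strict solution. Conversely, in a strict solution, all the successive words have the same concatenation. Hence the function placed on the tiles is invariant under the moves, and it determines the functions on the new edges. This proves (R2). □

### 3.2 The reduction

Let $d=a-b$. Let $X_1$ be the set of edges that occur in position $x$ of some square, and let $X_2$ be the set of those that occur in position $x'$. A *step* consists of the following operations.

1. For $x\in X_1$, create a prefix $P_b(x)$ of length $b$ and a suffix $Q_d(x)$ of length $d$. For $x\in X_2$, create a prefix $P_d(x)$ and a suffix $Q_b(x)$ of the indicated lengths.
2. For each square $xy=y'x'$, make the identifications
$$P_b(x)=y',\qquad Q_d(x)=P_d(x'),\qquad Q_b(x')=y.$$
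3. Split each tile labeled $x\in X_1$ as $P_b(x)Q_d(x)$, and each tile labeled $x\in X_2\setminus X_1$ as $P_d(x)Q_b(x)$. Delete the old squares and the edges of $X_1\cup X_2$.
4. For each $x\in X_1\cap X_2$, create the square
$$P_d(x)Q_b(x)=P_b(x)Q_d(x).$$

The new system has lengths $d$ and $b$. If $d<b$, we exchange the two sides of every square to match Definition 5.

A *run* is a maximal sequence of consecutive steps with the same shorter length. The numbers of steps in the runs are the partial quotients of $a/b$.

A system is *closed in length $\ell$* if every non-free edge of length $\ell$ occurs exactly once among the left sides of the squares and exactly once among the right sides. It is *closed* if it is closed in both lengths.

**Theorem 7** *A step preserves (R1) and (R2) and does not increase the number of squares. If $a/b$ is irrational, a system with $N$ squares becomes closed within $2N+1$ runs.*

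**Proof** Given a weak or strict solution, we assign to the prefixes and suffixes the corresponding restrictions of $\varphi_x$. The identifications are exactly the relations (5). Each new square holds because its two sides are decompositions of the same function. This preserves (R1).

Conversely, given a strict solution of the new system, we define $\varphi_x$ by concatenation. If $x\in X_1\cap X_2$, there are two ways to do so, and they agree because of the new square. The identifications then give (5). The two constructions are inverse to each other and place the same function on $I$. This preserves (R2).

The new number of squares is $|X_1\cap X_2|$, and both $|X_1|$ and $|X_2|$ are at most the old number. If the number does not decrease, then $X_1=X_2$, and each of these edges occurs once on each side. The old system is then closed in length $a$. In that case, each new edge of length $d$ is formed from exactly one suffix $Q_d(x)$ and one prefix $P_d(x')$. Hence the new system is closed in length $d$.

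Now consider the last step of a run and the first step of the next run. Suppose that neither decreases the number of squares. The system between them is closed in length $d$ because of the first step. Its longer length is $b$, so it is closed in length $b$ because of the second step.

The pairs of steps at the ends of runs $1,3,\dots,2N+1$ are disjoint, and at most $N$ steps decrease the number of squares. One of these $N+1$ pairs therefore contains no decrease. □

### 3.3 Rigidity of closed systems

In a closed system, we can index the squares by a set $S$ and write them as
$$x_i\,y_{Ri}=y_i\,x_{Ui}\qquad(i\in S), \tag{6}$$
where $R$ and $U$ are permutations of $S$. We call an orbit of the group $\langle R,U\rangle$, together with its squares and edges, a *surface*. A closed system is thus a disjoint union of surfaces and free edges.

One more step on (6) introduces edges $z_i$ of length $d$ and the two decompositions
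$$x_i=y_i\,z_i=z_{U^{-1}i}\;y_{RU^{-1}i}. \tag{7}$$
The new squares are $z_i\,y_{Ri}=y_{Ui}\,z_{Ui}$. After the $y_i$ are reindexed, they have the form (6) with the permutations $U^{-1}R$ and $U$, possibly in the opposite order. These permutations generate the same group. Hence a surface remains a surface under all further steps.

**Example 8** *The single square $xy=y'x'$ with four distinct edges disappears in one step. It leaves three free edges, of lengths $b$, $a-b$ and $b$. The single square $xy=yx$ is a surface. Its strict solutions are the functions on $(0,a+b)$ with the two periods $a$ and $b$. This is the setting of the periodicity theorem of Fine and Wilf [5].* □

**Proposition 9** *Let $(\varphi_e)$ be a weak solution on a surface with $a/b$ irrational. Assume that either*

1. *all the functions $\varphi_e$ are Lipschitz, or*
2. *$a/b$ has bounded partial quotients, and some $\varphi_e$ is regular at a germ that lies in $(0,|e|)$.*

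*Then all the functions $\varphi_e$ are affine and have the same slope.*

**Proof**

*Case 1:* We take a unit square for each $i\in S$, with bottom $x_i$, right side $y_{Ri}$, left side $y_i$ and top $x_{Ui}$. Gluing sides with the same name gives a connected square-tiled surface. On such a surface, the straight-line flow in any direction of irrational slope is ergodic with respect to area. This is the Veech dichotomy [17], which applies to square-tiled surfaces by [9].

Let $\psi_i$ be the concatenation of the derivatives $\varphi'_{x_i}$ and $\varphi'_{y_{Ri}}$. By (5), it agrees almost everywhere with the concatenation of $\varphi'_{y_i}$ and $\varphi'_{x_{Ui}}$. Define a function on the surface by $\psi_i(as+bt)$ at the point $(s,t)$ of square $i$. Its values match along glued sides, so it is invariant almost everywhere under the flow in direction $(b,-a)$. It is therefore constant almost everywhere, and the claim follows.

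*Case 2:* We continue the reduction on the surface. The edges present after $n$ steps are said to have *level* $n$, and their lengths are $a_n>b_n$. We have $a_n\to0$ and $a_{n+1}\ge a_n/2$. The ratios $a_n/b_n$ are bounded by assumption.

An edge $e$ *contains* an edge $e'$ of a later level if $e'$ is reached from $e$ by repeated use of either decomposition in (7). Then $e$ has a tiling by edges of that level in which $e'$ occurs. On each of its tiles, $\varphi_e$ differs by a constant from the function of the label.

We first show that there is an $m$, independent of $n$, such that every edge of level $n$ contains every edge of level $n+m$. Fix $e$. At some level, let $X$ and $Y$ index the long and short edges contained in $e$. They are not both empty. By (7), the next step replaces them by
$$X\cup U^{-1}X\qquad\text{and}\qquad Y\cup X\cup RU^{-1}X.$$
Suppose that neither set grows. Then $UX=X$ and $Y\supseteq X\cup RX$. Since $\langle R,U\rangle$ is transitive, either $X=Y=S$ or $|X|<|Y|$.

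At the end of a run, the two sets exchange roles. Unless both equal $S$, one of them must therefore grow in the last step of the run or in the first step of the next run. After $O(|S|)$ runs, both equal $S$. Runs have bounded length, so $m$ exists. It follows that, for some $\kappa>0$, every edge of level $n+m$ has length at least $\kappa a_n$.

Next we use the regular germ. For large $n$, the interval of length $2a_n$ at this germ contains a whole tile of level $n$. The oscillation on that tile is $O(a_n\log(1/a_n))=O(na_n)$. The tile contains every edge of level $n+m$. Therefore, for all large $n$,
$$\operatorname{osc}\varphi_e=O(n|e|)\qquad\text{for every edge } e \text{ of level } n. \tag{8}$$
These oscillations tend to zero, since $a_n$ decreases geometrically when runs have bounded length.

The two cut points in (7) are different. Hence every interior point of an edge is interior to an occurrence of an edge of each later level. Also, each end of an edge is an end of such an occurrence. By (8), every $\varphi_e$ is continuous and has limits at both ends. Put
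$$\sigma_e=\frac{\varphi_e(|e|^-)-\varphi_e(0^+)}{|e|},$$
and let $\omega_n$ be the difference between the largest and smallest $\sigma_e$ at level $n$. By (8), $\omega_n=O(n)$.

Any tiling of an edge $e$ of level $n$ by edges of level $n+m$ expresses $\sigma_e$ as a weighted average of their slopes. We can choose the tiling so that an edge of smallest slope occurs, and its weight is then at least $\kappa$. Consequently,
$$\omega_n\le(1-\kappa)\,\omega_{n+m}.$$
Iterating this inequality and using $\omega_n=O(n)$ gives $\omega_n=0$ for all $n$. Thus all edges of all levels have the same average slope. The endpoints of the tiles become dense and the $\varphi_e$ are continuous, so they are affine with this slope. □

## 4 Consequences for group problems

In Section 4.1, we give the extremality test. In Section 4.2, we apply the same reduction with integer lengths to compute face dimensions.

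### 4.1 An extremality test for the infinite group problem

Covered intervals have their endpoints in $V$. Each tile is therefore contained in a given covered interval or disjoint from it. We call a free edge *uncovered* if it labels no tile that lies in a covered interval.

**Theorem 10** *Let $f$ be a piecewise linear minimal function with breakpoints of rank two that satisfies (H1) or (H2). A finite algorithm in exact arithmetic decides whether $f$ is extreme for $PI(I,r_0)$. If $f$ is not extreme, the algorithm returns a nonzero perturbation that is either piecewise linear or of the form*
$$g(u)=h(u)-h(r_0-u),\qquad h=\mathbf 1_{\Omega\cap(\xi+\Lambda)}, \tag{9}$$
*where $\Omega$ is a finite union of open intervals and $2\xi\notin\Lambda$. Under (H1), the perturbation is piecewise linear.*

**Proof** The algorithm has four stages.

*Stage 1: Reduction.* We compute the objects of Definition 3. By Lemma 6 and Theorem 7, we obtain a closed system and a tiling $T\subset\Lambda$ that represent the moves. By the injectivity in (R2), every free edge and every surface supplies the label of at least one tile.

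*Stage 2: If some free edge $e$ is uncovered, then $f$ is not extreme.* Choose $t_0\in(0,|e|)$ with $2t_0\notin\Lambda$, for instance in $\frac13\Lambda\setminus\Lambda$. Let $\varphi_e$ be a narrow tent centered at $t_0$, and assign zero to all other edges. This is a strict solution.

We place it on the tiles and extend it by zero on $T$. The result $h$ is continuous and piecewise linear, and it vanishes on $V$ and on the covered intervals. By (R2) and continuity, it is invariant under all moves. By the symmetry (3), the odd function
$$g(u)=h(u)-h(r_0-u)$$
has the same properties.

The centers of the tents lie in $t_0+\Lambda$, and their mirror images lie in the different coset $-t_0+\Lambda$. Hence $g\ne0$ if the tent is narrow enough.

The function $\Delta g$ vanishes on $Z_F$ when $Z_F$ is a vertex, a polygon or a horizontal segment. By (3), it also vanishes on the other segments $Z_F$. Since $\Delta g$ is Lipschitz, (2) gives (1), and $g\in\mathcal G$.

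*Stage 3: A connectivity test.* Assume now that no free edge is uncovered. We form a graph with one node for each surface and one additional node, the *root*. A tile belongs to the root if its label is free, and otherwise to the surface of its label. Every germ lies in exactly one tile, and so belongs to one node.

For each link, we join the nodes of its two germs. We also join the node of every anchored germ to the root. This requires only finitely many comparisons of interval endpoints. We claim that $f$ is not extreme if the graph is disconnected.

Take a component that does not contain the root, and let $\Omega$ be the union of its tiles. Assigning $1$ to the edges of its surfaces and $0$ to all other edges is a strict solution. By (R2), and since $T\subset\Lambda$, the function $\mathbf 1_\Omega$ is invariant under the moves at all points outside $\Lambda$.

Choose $\xi\in\frac13\Lambda\setminus\Lambda$ and define $g$ by (9). This function is bounded, odd and nonzero. It vanishes on $\Lambda$ and is invariant under all moves. By (2), it suffices to show that $\Delta g$ vanishes on each cell $F$ near $Z_F$.

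- If $F$ is a vertex, this holds because $g=0$ on $\Lambda$.
- If $F$ is a segment, we may assume by (3) that $F=D\times\{c\}$, where $g(c)=0$. If $Z_F=\overline F$, we use invariance under the move. If $Z_F$ is an endpoint, the two linked germs are both in $\Omega$ or both outside it. The same is true of their mirror images, which are also linked. Since $c\in\Lambda$, we get $g(u+c)=g(u)$ near the endpoint.
- If $F$ is a polygon, we use that no anchored germ lies in $\Omega\cup(r_0-\Omega)$. This set is a finite union of open intervals. For points of $F$ close to any $z\in Z_F$, the numbers $u$, $v$ and $u+v$ therefore lie outside it, and $\Delta g=0$. Compactness of $Z_F$ completes the argument.

Thus $g\in\mathcal G$. This function is not Lipschitz on the pieces, so by Lemma 2 the graph is always connected under (H1).

*Stage 4: Linear algebra.* Assume that the graph is connected, and let $g\in\mathcal G$. We claim that $g$ is affine on every tile.

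By Lemma 4 and (R1), $g$ gives a weak solution. Each free edge labels a covered tile, so $g$ is affine on all tiles of the root. Under (H1), the claim now follows from Lemma 2 and Case 1 of Proposition 9.

Under (H2), the current ratio $a/b$ has bounded partial quotients, because it is obtained from $\alpha$ by Euclid's algorithm. We use induction on the distance from the root. A surface either contains an anchored germ, or contains a germ linked to a node closer to the root. In both cases, Lemma 4 shows that $g$ is regular at this germ. Case 2 of Proposition 9 shows that $g$ is affine on all tiles of the surface. This proves the claim.

Hence $g$ is determined by its values and one-sided limits on the finite set $T$. We refine the cells by using $T$ in place of $B$. For any function $g$ that is affine on the tiles, both $\Delta f$ and $\Delta g$ are affine on each refined cell. Condition (1) then holds if and only if, for each refined cell, the extension of $\Delta g$ vanishes at every vertex where the extension of $\Delta f$ vanishes.

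Together with $g(r_0)=0$, these conditions form a finite homogeneous linear system whose solution space is $\mathcal G$. We solve it and apply Lemma 2. □

**Corollary 11** *Extremality is decidable for piecewise linear minimal functions, continuous or not, whose breakpoints, values and limits lie in a real quadratic field.*

**Proof** If the field is $\mathbb{Q}(\sqrt k)$, take $\Lambda=\frac1q(\mathbb{Z}\sqrt k+\mathbb{Z})$ for a common denominator $q$. The continued fraction of $\sqrt k$ is eventually periodic, so (H2) holds. All operations can be carried out exactly in the field. □

The group representations of the superadditive $\mathrm{CPL}_n$ functions of [14, 16] are continuous and minimal. Theorem 10 therefore applies to them for every $n$, whenever $K,r_0,z_1,\dots,z_n$ span a space of dimension at most two over $\mathbb{Q}$. For continuous functions, we also obtain a bound of the same kind as the bound of [1] for rational breakpoints.

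**Proposition 12** *Fix a quadratic irrational $\alpha>0$. Let $f$ be a continuous piecewise linear minimal function with breakpoints $(p_j+q_j\alpha)/q$, where $p_j$, $q_j$ and $q$ are integers of absolute value at most $H$. Extremality of $f$ can be decided with a number of arithmetic operations and comparisons that is polynomial in $H$.*

**Proof** There are $O(H^2)$ breakpoints. The elementary lengths have coordinates $O(H)$. Since $\alpha$ is quadratic, these lengths are at least a constant times $H^{-2}$.

In Lemma 6, coordinates of mixed sign remain $O(H)$. So $a$ is at least a constant times $H^{-3}$ as long as such coordinates exist. A subtraction at most halves $a$, and $a/b$ stays bounded. Hence the initial tiling has $O(H^3)$ tiles, and the number $N$ of squares is polynomial in $H$. By Theorem 7, the reduction takes $O(N)$ steps.

We store the splitting rules rather than the final tiling. By passing through these rules, we can compute the number of tiles with each label in each elementary interval, the position of one tile with each label that occurs, and the label at any given germ. The counts suffice for Stage 2, and Stage 3 is unnecessary under (H1).

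For Stage 4, we take one unknown for each free edge and each surface. Let $k$ be the step function that takes these values on the corresponding tiles, and put
$$g(u)=\int_0^u\big(k(t)+k(r_0-t)\big)\,dt.$$
We impose three sets of conditions:

- $k$ takes a single value on the three covered intervals of each polygon;
- $g(1)=g(r_0)=0$;
- $\Delta g=0$ at each vertex where $\Delta f=0$.

These are polynomially many linear equations, with coefficients given by the tile counts.

For any solution, $g$ is odd and Lipschitz. By (R2) and (3), $\Delta g$ is constant on each $Z_F$, hence zero there. So $g\in\mathcal G$. Conversely, every $g\in\mathcal G$ is obtained from $k=g'/2$, by Stage 4 and Proposition 9.

Finally, an element of $\mathcal G$ is zero if and only if its slope vanishes on one tile of each label. We test this for a basis of solutions. □

### 4.2 Face dimensions for the finite group problem

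We now rescale the period to $K$. For integers $1\le r_0<K$, let $P(C_{K,r_0})$ be the convex hull of
$$C_{K,r_0}=\Big\{x\in\mathbb{Z}_+^{K-1}\ \Big|\ \sum_{j=1}^{K-1} jx_j\equiv r_0 \pmod K\Big\}.$$
For a minimal function $f$, let $\dim(f)$ be the dimension of the face induced by $\sum_j f(j)x_j\ge1$. Facets have dimension $K-2$.

Let $A(f)$ be the space of functions $g:\mathbb{Z}/K\mathbb{Z}\to\mathbb{R}$ with $\Delta g=0$ at all integer pairs where $\Delta f=0$. The following lemma is an exact form of [14, Theorem 15], and it uses the argument of Gomory [7].

**Lemma 13** $\dim(f)=K-1-\dim A(f)$.

**Proof** The affine equations satisfied by the face form a space of dimension $K-1-\dim(f)$. The unit vector $e_{r_0}$ lies on the face, so each such equation has the form $\sum_j g(j)x_j=g(r_0)$. We set $g(0)=0$ and $e_0=0$.

If $\Delta f(u,v)=0$, then $e_u+e_v+e_{r_0-u-v}$ and $e_{u+v}+e_{r_0-u-v}$ both lie on the face. Hence $g\in A(f)$.

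Conversely, write an integer point of the face as a list of group elements with sum $r_0$. Subadditivity of $f$ must be tight each time an element is added to a partial sum. Every $g\in A(f)$ is then additive along the list, so it satisfies the equation. □

**Definition 14** *A pattern consists of integer linear forms in two parameters $(a,b)$ for $K$, $r_0$ and the breakpoints, together with a distinguished set of vertices. We require that the cells have the same combinatorial type, and the points of $V$ the same strict order, for all $a,b>0$. A continuous minimal function follows the pattern at $(a,b)$ if it has these breakpoints and the distinguished vertices are exactly those where $\Delta f=0$.* □

We consider only patterns that some function follows. A pattern determines the sets $Z_F$, and hence the moves and covered intervals. The elementary lengths are linear forms that are positive for all $a,b>0$, so their coefficients are nonnegative. The construction of Lemma 6 therefore gives one initial square system for all parameters, with $N$ squares.

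For given $a,b>0$, we perform steps, always splitting the longer length, until the system is closed or the two lengths are equal. Let $L(a,b)$ be the total length of the uncovered free edges at that point.

**Theorem 15** *For every pattern there is a constant $C$ such that the following hold.*

1. *If $a,b$ are coprime positive integers and $f$ follows the pattern at $(a,b)$, then*
$$\Big|\dim(f)-K+\tfrac12L(a,b)\Big|\le C.$$
2. *If $a/b$ is irrational, then $L$ is an integer linear form on an open cone around $(a,b)$. A function that follows the pattern at $(a,b)$ has a finite-dimensional perturbation space if and only if this form is zero.*
3. *It is decidable whether $L$ vanishes identically. If it does not, then $L\ge\varepsilon K$ on some open cone, for some $\varepsilon>0$.*

**Proof** All constants below depend only on the pattern.

1. Let $W$ be the space of functions on the $K$ unit intervals that are invariant under the moves and the mirror, and that take one value on the three covered intervals of each polygon.

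   Let $g\in A(f)$, and interpolate it linearly. Each $Z_F$ is a union of faces of the triangulation cut out by the lines $u,v,u+v\in\mathbb{Z}$. Therefore $\Delta g$ vanishes on each $Z_F$, and $g'\in W$.

   Conversely, suppose that $g'\in W$, that $g(0)=g(K)=0$, and that $\Delta g=0$ at the distinguished vertices. Then $\Delta g=g(u)+g(v)+g(w)-g(r_0)$. This function is symmetric and is constant on each $Z_F$, so $g\in A(f)$. Hence $\dim A(f)=\dim W+O(1)$.

   We continue the reduction until both lengths equal $1$. The proof of (R2) in Theorem 7 remains valid for integer lengths. A step that does not decrease the number of squares creates no free edge, and any other step creates at most $3N$. Thus continuing the reduction does not change $L$, and there are $O(1)$ free edges.

   Consider the classes of unit intervals under the moves. By (R2), each unit position in a free edge gives exactly one class. The non-free edges give at most $4N$ further classes. All classes that meet covered intervals together contribute $O(1)$ to $\dim W$. The number of remaining classes is $L+O(1)$, and the mirror acts on them as an involution.

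   This involution fixes at most two classes of each free edge $e$. Indeed, the mirror image of one tile labeled $e$ meets at most two tiles labeled $e$. Since the mirror reverses order, at most one position is preserved in each of them. Therefore $\dim W=L/2+O(1)$, and Lemma 13 applies.

2. By Theorem 7, a closed system is reached after finitely many strict comparisons. These comparisons have the same outcomes on an open cone, where all edge lengths are integer linear forms.

   If there is an uncovered free edge, Stage 2 of Theorem 10 gives arbitrarily many independent perturbations, by using tents with disjoint supports. Otherwise, Stage 4 shows that $\mathcal G$ is finite-dimensional.

3. We mark each edge that labels a covered tile. A *state* consists of the list of squares, the marks on their edges, and the choice of the longer length. There are at most $N$ squares, so there are finitely many states up to renaming.

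   The state determines whether the next step creates an uncovered free edge. Together with the outcome of one comparison, it also determines the next state. Every finite sequence of outcomes occurs on a nonempty open cone, as one sees by running Euclid's algorithm backward.

   Hence $L$ is not identically zero if and only if an uncovered free edge is present initially or is created from a reachable state. This is a finite search. In that case, $L$ is at least the length of this edge on an open cone, and that length is at least $\varepsilon K$ on a smaller cone. □

In particular, suppose that a function following the pattern is extreme at an irrational ratio. Then all functions that follow the pattern at coprime parameters with nearby ratio induce faces of dimension at least $K-C$. The bounds obtained by hand in [14] illustrate the form of part 1. For instance, bound (17) of that paper equals
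$$K-\tfrac12\max\{0,\,3r_0+4z_1-K\}+O(1).$$

## 5 Conclusion and future research directions

In this paper, we extended the algorithmic theory of the one-row infinite group problem from rational breakpoints to breakpoints of rank two, under assumption (H1) or (H2). This covers all piecewise linear minimal functions over real quadratic fields. The main tool is a reduction of the additivity relations to free edges and square-tiled surfaces. For two-parameter patterns of continuous functions, the same reduction gives face dimensions in the finite group problem up to a constant, at coprime parameters.

Three limitations remain. First, we do not treat functions that are discontinuous on both sides of the origin when $\alpha$ has unbounded partial quotients. Stages 1–3 remain valid for them, and only the rigidity statement of Proposition 9 is missing. Second, our complexity bound is pseudo-polynomial and is proved only for continuous functions. We do not know whether a polynomial bound holds over a fixed quadratic field. Third, the reduction relies on having exactly two lengths. In higher rank, systems of interval isometries can have the exotic components described in [6], which are not surfaces. It would be useful to identify classes of lifting functions with more parameters for which such components cannot occur.
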